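# Replay Experiments: Characterization of the Causal Effects that Can Be Estimated Uniformly over All Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interventional Markov equivalence describes what a family of intervention targets reveals when the interventional distributions are known exactly. We ask what it reveals after finitely many runs, with error bounds valid for all mechanisms. The variables are continuous, and the experimenter may choose targets and exact levels adaptively.

For a directed acyclic graph (DAG) that is known, or known up to interventional Markov equivalence, we prove a dichotomy. If a greedy algorithm on the graph succeeds, the requested interventional distribution can be sampled exactly by *replaying* observed values as levels. If it fails, some mean of that distribution cannot be estimated better than by a constant in the worst case. This holds at every sample size, even if all mechanisms are smooth and positive.

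For an unknown DAG on $p$ measured variables with in-degree at most $d\ge2$, $O(d^2\log p)$ targets make every effect uniformly estimable, with $p^{O(dp)}$ runs at fixed accuracy. Non-adaptive experiments need at least $2^{p-1}$ targets. Without a degree bound, $p$ targets suffice, and the number of runs they require is $p!$ up to polynomial factors. We also characterize when the absence of an arrow out of a source vertex can be tested.

## 1 Introduction

A causal model is used to predict experiments that have not been performed. Which predictions are possible depends on the causal DAG and on the sets of variables that can be manipulated together. Hauser and Bühlmann (2012) determined what such a family of targets reveals about the DAG. If the family is conservative, meaning that every variable is left alone by some target, the answer is the interventional essential graph. Given the DAG, a conservative family also determines every mechanism, and hence every causal effect.

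These statements concern exactly known distributions. For continuous variables they need not yield any error bound at any sample size. An identifying formula typically conditions on the parents of a variable, and a sample never contains the same parent values twice. The usual remedy is a parametric model or a bound on the smoothness of the mechanisms.

An experimenter has another remedy. Having observed a value in one run, she can impose it in the next. We call this *replay*. We show that replay can replace smoothness bounds, and we determine when it does.

Our first contribution is a complete graphical criterion for uniform estimability under an arbitrary family of targets (Theorem 6). It is decided in polynomial time on the DAG or, for a conservative family, on the interventional essential graph. When it holds, replay gives the rate $n^{-1/2}$. When it fails, no adaptive strategy improves on a constant guess in the worst case.

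The second contribution concerns an unknown DAG without hidden variables. A three-term identity gives the correct effect whenever one of two candidate graphs is correct. It leads to uniformly consistent estimators that need no faithfulness, positivity or smoothness (Theorem 10). For a fixed in-degree bound of at least two, replay lowers the number of targets from exponential to logarithmic in $p$. The number of runs is superexponential, and for the smallest design that handles all DAGs this is unavoidable.

The third contribution is an exact criterion for testing that a source vertex has no direct effect on another vertex (Theorem 15).

Section 2 sets up the model. Sections 3 and 4 treat known and unknown structure, and Section 5 treats tests. Appendix A contains the tool behind the impossibility results, and Appendix B contains the remaining proofs.

### 1.1 Related Work

Identification from arbitrary families of experiments has been characterized, even with hidden variables (Lee et al., 2019; Kivva et al., 2022). Robins and Ritov (1997) showed that identification does not imply uniformly consistent estimation when one adjusts for a continuous confounder; see also Aronow et al. (2021). Theorem 6 extends this observation to a criterion for all DAGs, target families and adaptive strategies. Robins et al. (2003) proved that uniform consistency fails for observational data with unknown structure and possible confounding, even under faithfulness.

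Shah and Peters (2020) proved that a valid test of conditional independence given a continuous variable has no power. Boeken et al. (2026) give topological criteria for testability from independent samples. Our lower bounds use the idea of Shah and Peters of hiding information in the fine digits of a value. Here the hiding must withstand an experimenter who feeds values back into the system.

Acharya et al. (2018) learn discrete causal models on a known sparse graph from logarithmically many interventions. Their designs cover every parent configuration, so their bounds grow with the alphabet. Mazaheri et al. (2026) recover arrows by clamping vertex cuts, under a weakened faithfulness assumption. The non-adaptive case of Theorem 15 rests on the same cuts.

Reusing an observed value as a level is not new. It occurs in crossover designs for mediation (Imai et al., 2013) and in interchange interventions on neural networks (Geiger et al., 2021). Raghavan and Bareinboim (2025) characterize the counterfactual distributions that can be sampled physically. We know of no earlier result showing that exact sampling by replay is *necessary* for uniform estimation.

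Several proof ideas come from elsewhere. Our parity construction adapts that of Cai et al. (1992), and its analysis resembles that of Roberson (2022). Graphs made of copies of variables are the inflations of Wolfe et al. (2019). Selection by pairwise comparisons goes back to Birgé (1983), and our small designs are superimposed codes (Kautz and Singleton, 1964).

## 2 Model

The variables $X_v$, $v\in V=\{1,\dots,p\}$, $p\ge2$, take values in $[0,1]$. A graph is a set of ordered pairs of distinct vertices, called edges. A pair present in one direction only is an arrow, and a pair present in both directions is a line. For $F\subset V$, let $\partial F$ be the set of vertices outside $F$ with an edge into $F$. Paths follow the direction of the edges, and every vertex counts as its own ancestor. Distances between laws are in total variation.

### 2.1 Causal Models and Interventions

**Definition 1 (Causal model).** A **causal model** on a DAG $D$ is a family $M=(f_v)_{v\in V}$ of Markov kernels $f_v(\cdot\mid x_{\mathrm{pa}(v)})$. It is **regular** if each kernel has a strictly positive density that is $C^\infty$ jointly in all arguments. We write $\mathcal C(D)$ for all models on $D$ and $\mathcal R(D)$ for the regular ones.

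A **run** with **target** $I\subset V$ and **levels** $x_I$ fixes $X_I=x_I$. It generates the other variables from their kernels in topological order, using fresh randomness. The resulting law is denoted by $P_M(\cdot\mid\mathrm{do}(x_I))$. The graph $D^{(I)}$ is $D$ without the arrows into $I$. Throughout, $\mathcal I$ is a non-empty family of available targets.

### 2.2 Protocols and Estimability

**Definition 2 (Protocol).** An **adaptive protocol** performs $n$ runs. It chooses each target from $\mathcal I$, and the levels, as measurable functions of a random seed and the earlier results. It is **static** if the choices depend on the seed alone. The seed and the results form the **transcript**.

The randomized interventions of Hauser and Bühlmann (2012) are static protocols.

A **query** is a pair $(J,Y)$ of disjoint vertex sets with $Y\ne\emptyset$. The set $J$ need not belong to $\mathcal I$. Given levels $x_J$ and a measurable $h:[0,1]^Y\to[0,1]$, the **effect** is
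$$\theta(M)=E_M[h(X_Y)\mid \mathrm{do}(x_J)].$$
The **risk** of an estimator $\hat\theta$ computed from the transcript is $E_M|\hat\theta-\theta(M)|$. The constant $1/2$ has risk at most $1/2$.

**Definition 3 (Estimability).** Let $\mathcal D$ be a set of DAGs. A query is **adaptively estimable** over $\mathcal D$ if, for every $x_J$ and every continuous $h$, there are adaptive protocols and estimators whose worst-case risk over $\bigcup_{D\in\mathcal D}\mathcal R(D)$ tends to zero as $n\to\infty$. **Static estimability** is defined in the same way.

### 2.3 Discussion

Suppose that $D$ is known and $\mathcal I$ is conservative. Then each kernel of a regular model is a conditional density under some available intervention, so every effect is identified. The obstacle studied here is that regularity places no *bound* on the derivatives.

Our negative results hold already for regular models. Our positive results hold for all causal models, and their proofs apply to arbitrary measurable state spaces. They do require that an observed value can be imposed exactly. This is natural when the variables are messages, records or internal states of a computation. For physical quantities it is an idealization.

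## 3 Estimable Effects

In this section $G$ is one of the following:

- a DAG, in which case $\mathbf D(G)=\{G\}$ and $\mathcal I$ is arbitrary;
- an $\mathcal I$-essential graph for a conservative $\mathcal I$, that is, the union of the DAGs in an interventional Markov equivalence class $\mathbf D(G)$.

### 3.1 Definitions and Motivation

Fix a query $(J,Y)$. Let $B\supset Y$ be the set of vertices that have a path to $Y$ in $G$ containing no vertex of $J$. Only the mechanisms in $B$ influence the effect.

One run can generate a set $F$ from prescribed inputs if its target clamps $\partial F$ and leaves $F$ free. We try to assemble $B$ from such sets, working backwards from the outcomes.

**Definition 4 (Removable set).** A set $F\subset S$ is **removable from $S$** if there is no edge from $F$ to $S\setminus F$ and some $I\in\mathcal I$ satisfies
$$\partial F\subset I\subset V\setminus F .$$
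The query is **peelable** if $B$ has a partition $F_1,\dots,F_\ell$ in which each $F_i$ is removable from $F_i\cup\dots\cup F_\ell$. It is **directly peelable** if every connected component of $G[B]$ is removable from $B$.

> **Algorithm 1.** $\mathrm{Peel}(G,\mathcal I,J,Y)$
>
> 1. Set $S\leftarrow B$.
> 2. For each $I\in\mathcal I$, start from $F_I\leftarrow S\setminus I$. As long as some vertex of $F_I$ has an edge to $S\setminus F_I$, or an edge from outside $F_I\cup I$, delete it from $F_I$.
> 3. If some $F_I$ is non-empty, choose one, set $S\leftarrow S\setminus F_I$ and return to step 2.
> 4. Report success if $S=\emptyset$ and failure otherwise.

**Lemma 5.** *Algorithm 1 runs in time polynomial in $p$ and $|\mathcal I|$. Whatever choices it makes, it succeeds if and only if the query is peelable.*

### 3.2 Characterization of Estimable Effects

The following dichotomy is the main result of the paper.

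**Theorem 6.** *Let $G$ be as above and let $(J,Y)$ be a query.*

*(i) If the query is peelable, then for every $x_J$ one adaptive protocol with at most $p$ runs draws an exact sample of $X_Y$ under $\mathrm{do}(x_J)$, for every causal model on every $D\in\mathbf D(G)$. Hence every effect can be estimated from $n\ge p$ runs with risk at most $\frac12\lfloor n/p\rfloor^{-1/2}$.*

*(ii) If the query is not peelable, there are $D\in\mathbf D(G)$ and a continuous $h$ such that*
$$\sup_{M\in\mathcal R(D)}E_M|\hat\theta-\theta(M)|\ge\tfrac12$$
*for every $x_J$, every $n$, every adaptive protocol and every estimator.*

*Both statements also hold with "directly peelable" and "static" in place of "peelable" and "adaptive".*

The protocol in (i) uses no adaptivity other than copying values, and it reads only variables in targets or in $Y$. The bound in (ii) allows all variables to be read. For a known DAG, the criterion is therefore unchanged if any of the other variables are hidden.

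For a single outcome, the failure in (ii) affects confidence intervals at *every* regular model.

**Proposition 7.** *Let $D$ be a DAG, let $(J,\{y\})$ be a query that is not peelable, and let $\theta=E[X_y\mid\mathrm{do}(x_J)]$. Suppose a closed interval computed from an adaptive protocol covers $\theta$ with probability at least $1-\alpha$ throughout $\mathcal R(D)$. Then at every $M\in\mathcal R(D)$ it contains all of $[0,1]$ with probability at least $1-2\alpha$.*

Theorem 6 also settles the design problem for a known DAG.

**Corollary 8.** *Let $D$ be a DAG.*

*(i) All queries are adaptively estimable over $\{D\}$ if and only if every vertex $v$ has a target $I$ with $\mathrm{pa}(v)\subset I\not\ni v$. The least size of such a family is the chromatic number of the skeleton of $D$.*

*(ii) All queries are statically estimable over $\{D\}$ if and only if every non-empty connected set $F$ has a target $I$ with $\partial F\subset I\subset V\setminus F$.*

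### 3.3 Examples: What Replay Adds

Consider the DAG with arrows $z\to a$, $z\to y$, $a\to y$, and the query $(\{a\},\{y\})$, so that $B=\{z,y\}$. For $\mathcal I=\{\emptyset\}$ the query is not peelable, which is the phenomenon of Robins and Ritov (1997). For $\mathcal I=\{\emptyset,\{z,a\}\}$ it is peelable: observe $z$ in one run, then impose this value together with $x_a$. No static protocol with these two targets works, however it randomizes the levels.

Next let $s$ and $t$ both be parents of $y_1$ and $y_2$, with no other arrows. Take $J=\emptyset$ and $\mathcal I=\{\{s,y_2\},\{t,y_1\}\}$. The law of $y_1$ is estimable, by removing $\{t,y_1\}$ and then $\{s\}$, and so is the law of $y_2$. The joint law is not. Sampling $y_1$ requires $s$ to be generated in an earlier run than $t$, and sampling $y_2$ requires the opposite.

Finally, let $D$ consist of $p-1$ sources with one common child. By Corollary 8, answering all queries takes two targets with replay and at least $2^{p-1}$ without.

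## 4 Unknown Causal Structure

The sampler of Theorem 6 needs to know which values to replay, and in which order. The DAG cannot be estimated uniformly well, because arrows can be arbitrarily weak. We therefore compare the predictions of candidate graphs without trying to identify the true one. All $p$ variables are measured in this section.

### 4.1 An Identity for Two Graphs

Let $D_1$ and $D_2$ be DAGs, possibly with incompatible orderings. Suppose each vertex $v$ has a target $I_v\in\mathcal I$ with
$$\mathrm{pa}_{D_1}(v)\cup\mathrm{pa}_{D_2}(v)\subset I_v\not\ni v. \tag{1}$$

For $H\in\{D_1,D_2,D_1\cap D_2\}$, the procedure $\mathrm{Sample}(H)$ first records the values $x_J$. It then visits the vertices $v\notin J$ in a topological order of $H$. At $v$ it performs a run with target $I_v$, using the recorded values on $\mathrm{pa}_H(v)$ and the level $0$ elsewhere, and records $X_v$. Let $\theta_H$ be the expectation of $h$ at the recorded vector.

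**Lemma 9.** *If $M\in\mathcal C(D_i)$ for $i=1$ or $i=2$, then*
$$\theta(M)=\theta_{D_i}=\theta_{D_1}+\theta_{D_2}-\theta_{D_1\cap D_2}. \tag{2}$$

The right-hand side does not depend on $i$. It can therefore decide between two graphs whose predictions differ.

### 4.2 Estimation without the Graph

**Theorem 10.** *Let $\mathcal D$ be a set of DAGs such that (1) can be satisfied for all $D_1,D_2\in\mathcal D$ and all $v$. For every effect and all $\varepsilon,\alpha\in(0,1)$, there is an adaptive protocol with at most*
$$4p\,|\mathcal D|\,\big\lceil 41\,\varepsilon^{-2}\log(8|\mathcal D|/\alpha)\big\rceil$$
*runs whose estimate satisfies $P_M(|\hat\theta-\theta(M)|\le\varepsilon)\ge1-\alpha$ for every $M\in\bigcup_{D\in\mathcal D}\mathcal C(D)$.*

**Corollary 11.** *(i) All queries are adaptively estimable over the set of all DAGs if and only if $\mathcal I$ contains the $p$ targets $V\setminus\{v\}$. They are all statically estimable if and only if $\mathcal I$ contains all $2^p-1$ proper subsets of $V$.*

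*(ii) Let $\mathcal D$ consist of the DAGs with in-degree at most $d$, where $d\ge2$. Some family of at most $\lceil e(2d+1)^2\log p\rceil$ targets makes all queries adaptively estimable over $\mathcal D$, and at least $\log_2p$ targets are needed. Static estimability of all queries needs at least $2^{p-1}$ targets.*

In case (i) one can apply Theorem 10 to the $p!$ complete DAGs. At fixed $\varepsilon$ and $\alpha$ this takes $O(p!\,p^2\log p)$ runs. The factorial cannot be avoided.

**Proposition 12.** *Let $\mathcal I=\{V\setminus\{v\}:v\in V\}$, and let $\theta$ be the observational mean of $X_p$. Every estimator based on $n$ adaptive runs has worst-case risk at least $\frac12\big(1-n/(p-1)!\big)$ over the regular models on all DAGs.*

With the same targets and a known causal ordering, Theorem 6 needs only $O(p)$ runs at fixed accuracy.

## 5 Tests of Causal Structure

A test of $D$ has **level** $\alpha$ on a class of models on $D$ if it rejects with probability at most $\alpha$ at each of them. We fix $\alpha\in(0,1)$. Under the designs of Corollary 8(i), every distributional violation of $D$ can be detected.

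**Proposition 13.** *Suppose every $v$ has a target $I$ with $\mathrm{pa}_D(v)\subset I\not\ni v$. Let $M$ be a causal model on any DAG. Assume that no model on $D$ agrees with $M$ for all targets in $\mathcal I$ and all levels. Then there are adaptive tests of level $\alpha$ on $\mathcal C(D)$ whose power at $M$ tends to one.*

For an arbitrary family of targets, we consider the hypothesis that a source $a$ acts on a vertex $b$ only through the paths of $D$. Replay sometimes lets two targets do the work of their union.

**Definition 14 (Swappable pair).** Let $I_1,I_2\in\mathcal I$ omit $b$; they may be equal. Let $C$ be the set of vertices with a path to $b$ that contains no vertex of $I_1\cup I_2$. Then $\partial C\subset I_1\cup I_2$. Put $P_i=\partial C\setminus I_i$. The pair is **swappable** if

- no vertex of $C\cup P_2$ is an ancestor of $P_1$ in $D^{(I_1)}$, and
- no vertex of $C\cup P_1$ is an ancestor of $P_2$ in $D^{(I_2)}$.

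For such a pair it does not matter whether $P_1$ is generated first and replayed under $I_2$, or $P_2$ is generated first and replayed under $I_1$.

**Theorem 15.** *Let $a$ be a source of the DAG $D$, let $b\neq a$ not be a child of $a$, and let $D^+$ be $D$ with the arrow $a\to b$ added.*

*(i) If some swappable pair has $a\notin C\cup\partial C$, there are adaptive tests of level $\alpha$ on $\mathcal C(D)$ whose power tends to one at some model in $\mathcal R(D^+)$.*

*(ii) Otherwise every adaptive test of level $\alpha$ on $\mathcal R(D)$ has power at most $\alpha$ at every model in $\mathcal R(D^+)$.*

*The same holds for static tests if only pairs with $I_1=I_2$ are admitted.*

For example, let $D$ consist of $k$ paths $a\to m_i\to b$, and let $\mathcal I$ consist of all sets of size at most $t$. The missing arrow $a\to b$ can be tested statically if and only if $k\le t$, and adaptively if and only if $k\le2t$. The second threshold mirrors the $2t+1$ disjoint paths needed for reliable communication with $t$ faulty relays (Dolev, 1982). Connectivity alone does not decide the matter, however. For $k=2$ and $t=1$, adding the arrow $m_1\to m_2$ makes the hypothesis untestable.

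## 6 Conclusion

We characterized the interventional distributions that adaptive experiments can estimate uniformly over all mechanisms, given the DAG or its interventional essential graph. They are exactly those that can be sampled by replay, and a greedy algorithm finds the sampling plan. With suitable targets, uniform estimation remains possible when the DAG is unknown, at a superexponential cost in runs.

Three questions remain open. For a general set of candidate DAGs, Theorem 10 gives only a sufficient condition. Theorem 15 does not cover arrows whose tail has parents, where a common ancestor can imitate the missing arrow. Finally, one would like to know how imprecise replay can be traded against smoothness.

## Appendix A. Finite-State Machines

The lower bounds use systems whose variables carry hidden states. This appendix shows that regular causal models can imitate such systems against any protocol.

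### A.1 Definitions and Notation

Split $[0,1]$ into $K$ equal intervals, called **cells**.

**Definition 16 (Machine).** A **machine** on a DAG assigns to each vertex $v$:

- a finite set of states, each of which **displays** a cell;
- $K$ **default** states among them, one displaying each cell;
- a transition kernel from the states of $\mathrm{pa}(v)$ to the states of $v$.

In a run of a machine, each vertex of the target receives either a default state or a **pointer**. A pointer gives the vertex the state generated for it in a specified earlier run. The other vertices generate their states from the kernels. A **wiring** is a fixed finite sequence of targets from $\mathcal I$ together with such assignments.

A **symbolic protocol** chooses the wiring run by run, from a random seed and the displays so far. It outputs a function of the seed and the displays. Given the seed, a sequence of displays determines the wiring, and its probability equals its probability under that fixed wiring. Hence two machines with the same law of displays for every wiring give the same output law. If the protocol uses no pointers, only wirings without pointers matter.

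For a regular model $M$, let $M_K$ be the machine whose states are the cells, all of them default states. Its transition probabilities are the cell probabilities of $M$ with the parents placed at the midpoints of their cells.

### A.2 Imitating a Machine

**Lemma 17.** *Fix a protocol $\Pi$ with $n$ runs, integers $K,s\ge1$, levels $x_J$ and $\delta>0$. There is a symbolic protocol $\Pi'$ with $n$ runs that outputs a transcript, uses no pointers if $\Pi$ is static, and has the following properties.*

*(i) For every machine $A$ with $K$ cells and at most $s$ states per vertex, on any DAG $D$, there is a random model $N\in\mathcal R(D)$ such that the transcript law of $\Pi$, averaged over $N$, is within $\delta$ of the output law of $\Pi'$ on $A$.*

*(ii) With probability at least $1-\delta$ over $N$, the law of the cells of $X_{V\setminus J}$ under $\mathrm{do}(x_J)$ is within $\delta$ of the law of the displays in a run of $A$ that gives $J$ some default states.*

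*(iii) If $M$ is a regular model on any DAG and $K\ge K_0(M,n,\delta)$, the transcript law of $\Pi$ under $M$ is within $\delta$ of the output law of $\Pi'$ on $M_K$.*

**Proof.** It suffices to bound each error by a fixed multiple of $\delta$.

Choose integers $r\ge pn^2/\delta$ and $m\ge p(rs+n)^2/\delta$. Split each cell into $m$ equal **slots**, so that a slot is given by a cell and a **tag** in $\{1,\dots,m\}$. Give each slot a $C^\infty$ density, compactly supported in its interior and within $\delta/(np)$ of the uniform law on the slot. Let $\Lambda\ge1$ bound these densities, and let $\tau>0$ bound from below the distance between their supports and the slot endpoints.

Draw $\xi$ uniformly from $[0,\tau/2]$. Let $\mathrm{slot}(x)$ be the slot containing $x+\xi$, with the last slot extended to the right. A value drawn from the density of a slot is mapped back to that slot.

*The protocol $\Pi'$.* It draws $\xi$ and simulates $\Pi$. When a generated vertex displays a cell, $\Pi'$ draws a uniform tag and reports a value from the density of the resulting slot.

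Suppose $\Pi$ sets $v$ to the level $x$. If $\mathrm{slot}(x)$ was drawn for $v$ in an earlier run, $\Pi'$ points to the first such run. Otherwise it uses the default state for the cell containing $\mathrm{slot}(x)$. If $\Pi$ is static, it always uses this default state.

*A causal model on $D$.* For every vertex $v$, state $\sigma$ of $v$ and index $i\le r$, draw an independent uniform tag. Together with the cell displayed by $\sigma$ it gives a slot, the **codeword** of $(v,\sigma,i)$.

Decode a value $x$ of $v$ as $\sigma$ if $\mathrm{slot}(x)$ is the codeword of exactly one triple $(v,\sigma,i)$. Otherwise decode it as the default state for the cell of $\mathrm{slot}(x)$. In the model $N^0$, a vertex decodes its parents, draws a state from the kernel of $A$, draws a uniform index, and takes a value from the density of the corresponding codeword. For fixed codewords and $\xi$, this is a causal model on $D$.

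Consider an intermediate process that reports values through the codewords, but passes states and interprets levels as $\Pi'$ does. It agrees with $\Pi$ on $N^0$ unless one of two events occurs.

1. Two codewords of one vertex coincide. This has probability at most $p(rs)^2/m\le\delta$.
2. The slot of a level is a codeword of its vertex that has not yet been used. In the intermediate process the unused tags are independent and uniform given the past, so this has probability at most $nprs/m\le\delta$.

For static $\Pi$, let the second event include used codewords. The levels are then independent of all tags, so the same bound holds.

Until some vertex draws the same index twice, every tag used by the intermediate process is uniform and independent of the past. Such a repetition has probability at most $pn^2/r\le\delta$. The intermediate process is therefore within $\delta$ of $\Pi'$ on $A$. This proves (i) for $N^0$, which is not yet regular.

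*Smoothing.* The kernels of $N^0$ depend on the parents only through their slots $j=(j_u)$; write them as $f^0_v(x_v\mid j)$. Let $\eta<\tau/2$. Take a smooth partition of unity $(\psi_k)$, indexed by the slots, that equals the slot indicators except within $\eta$ of a slot endpoint. With $\gamma=\delta/(np)$, where we may assume $\delta<1$, define $N\in\mathcal R(D)$ by
$$f_v(x_v\mid x_{\mathrm{pa}(v)})=\gamma+(1-\gamma)\sum_{j}f^0_v(x_v\mid j)\prod_{u\in\mathrm{pa}(v)}\psi_{j_u}(x_u+\xi).$$

The uniform component changes the transcript law by at most $\delta$. Without it, no generated value is within $\eta$ of an endpoint after the shift by $\xi$. So $N$ and $N^0$ then agree until some *level* $x$ has $x+\xi$ within $\eta$ of an endpoint.

To bound the probability of this event, consider the reference law in which $\Pi$ receives independent uniform values. Given the codewords and $\xi$, the transcript law under $N^0$ has density at most $\Lambda^{np}$ with respect to it. Under the reference law the levels are independent of $\xi$. The probability is thus at most
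$$\Lambda^{np}\cdot np\cdot 4\eta(Km+1)/\tau,$$
which is below $\delta$ for small $\eta$. This proves (i).

*Property (ii).* Except with probability $3\delta$, the codewords of each vertex are distinct and, for all $j\in J$, $\mathrm{slot}(x_j)$ is not a codeword of $j$ and $x_j+\xi$ is not within $\eta$ of an endpoint. The levels $x_J$ are then decoded as default states. A run of $N$ reproduces a run of $A$ unless a uniform component is used, which has probability at most $p\gamma\le\delta$.

*Property (iii).* When $\Pi'$ runs on $M_K$, the state of each parent is a cell whose midpoint is within $1/K$ of the parent's value in the transcript. Given the past, the next reported value is within $\delta/(np)$ in law of the histogram of $f_v$ at these midpoints. That histogram is within $\omega(1/K)$ of $f_v$ at the actual parent values, where $\omega$ is a common modulus of continuity of the densities of $M$ in the maximum norm. Summing over at most $np$ generated values gives the bound $\delta+np\,\omega(1/K)$. ∎

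We combine the lemma with the usual two-prior bound. Suppose two priors have averaged transcript laws within $\Delta$, and $E_0\theta\le\rho$ and $E_1\theta\ge1-\rho$. After clipping $\hat\theta$ to $[0,1]$, the two Bayes risks add up to at least $E_0\hat\theta-E_1\hat\theta+1-2\rho$. Hence
$$\sup_M E_M|\hat\theta-\theta(M)|\ge\tfrac12(1-\Delta)-\rho. \tag{3}$$

## Appendix B. Proofs

### B.1 Proofs for Section 3

**Proof of Lemma 5.** Step 2 never deletes a vertex of a set that is removable by means of $I$, and it ends with such a set. So it finds the largest one. Step 3 is repeated at most $p$ times, which gives the running time. Success exhibits a partition as in Definition 4.

Conversely, let $F_1,\dots,F_\ell$ be such a partition, and let $S\ne\emptyset$ be reached by the algorithm. There is no edge from $B\setminus S$ to $S$. Take the least $i$ for which $F=F_i\cap S$ is non-empty. Since $S\subset F_i\cup\dots\cup F_\ell$, there is no edge from $F$ to $S\setminus F$. Since there is no edge from $F_i\setminus S$ to $F$, we have $\partial F\subset\partial F_i$. So $F$ is removable from $S$, and the algorithm continues. ∎

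**Proof of Theorem 6(i).** Let $F_1,\dots,F_\ell$ be the partition and $I_1,\dots,I_\ell$ the corresponding targets. Every edge into $B$ from outside starts in $J$, so $\partial F_i\subset J\cup F_{i+1}\cup\dots\cup F_\ell$.

Record $x_J$. For $i=\ell,\dots,1$, perform a run with target $I_i$, using the recorded values on $\partial F_i$ and $0$ elsewhere, and record $X_{F_i}$.

Let $D\in\mathbf D(G)$. As $D\subset G$, every parent of a vertex of $F_i$ lies in $F_i$ or is clamped to its recorded value. The conditional law of $X_{F_i}$ is therefore $\prod_{v\in F_i}f_v$. The record on $B$ has law $\prod_{v\in B}f_v$, which is the law of $X_B$ under $\mathrm{do}(x_J)$. Averaging $h$ over $\lfloor n/p\rfloor$ independent records gives the risk bound.

If the query is directly peelable, use the components of $G[B]$. Then $\partial F_i\subset J$, and the protocol is static. ∎

For part (ii), first let $G=D$ be a DAG. We choose a vertex $v_0$ as follows.

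- In the adaptive case, let $S\ne\emptyset$ be the set at which Algorithm 1 stops, and take $v_0\in S$.
- In the static case, let $S$ be a component of $D[B]$ that is not removable from $B$, and take $v_0\in S$.

In both cases $S$ contains the parents in $B$ of its vertices.

For $\beta\in\mathbb F_2$ we define a machine $A_\beta$ with $K=3$, whose generated states are never default states. A sink of $D[B]$ generates one bit $z_{v,*}$. It displays the first cell for $0$ and the third for $1$. Every other $v\in B$ generates a hidden bit $z_{v,w}$ for each child $w\in B$ and displays the first cell. Vertices outside $B$ generate one fixed state.

A vertex $v\in B$ is **active** in a run if it is generated, its parents in $J$ have default states, and its parents in $B$ do not. An active vertex draws its bits uniformly subject to
$$\sum_{w}z_{v,w}+\sum_{u\in\mathrm{pa}(v)\cap B}z_{u,v}=\beta\,\mathbb 1\{v=v_0\}. \tag{4}$$
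A generated vertex of $B$ that is not active draws independent uniform bits.

Consider a run with target $J$ and default states. All of $B$ is active, and adding the equations (4) shows that the displayed bits add up to $\beta$. We show that the available runs reveal nothing about $\beta$.

Fix a wiring. A **copy** of $v$ is an occurrence of $v$ in a run that generates it. A copy **reads** the copies whose states its parents hold in that run. The wiring determines which copies are active and which copies they read.

**Lemma 18.** *Fix a wiring, without pointers in the static case. There is no set $\Gamma$ of active copies that contains a copy of $v_0$ and satisfies*
$$\mathbb 1\{c\in\Gamma\}\equiv\#\{\text{copies of }w\text{ in }\Gamma\text{ that read }c\}\pmod 2 \tag{5}$$
*for every arrow $u\to w$ of $D[B]$ and every copy $c$ of $u$.*

**Proof.** Suppose $\Gamma$ exists. Take the last run in which $\Gamma$ contains a copy of a vertex of $S$. Let $I$ be its target, and let $F\ne\emptyset$ be the set of vertices of $S$ whose copy in this run belongs to $\Gamma$. Then $F\cap I=\emptyset$.

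Let $u\in F$ have a child $w\in S$. By (5), some copy of $w$ in $\Gamma$ reads the present copy of $u$. It cannot belong to an earlier run, and by our choice it does not belong to a later one. So $w\in F$.

Let $w\in F$ have a parent $u\notin I$. Then $u$ is generated in this run. Since $w$ is active, $u\notin J$, and hence $u\in S$. By the same reasoning about earlier and later runs, exactly one copy of $w$ in $\Gamma$ reads the present copy of $u$. By (5), $u\in F$.

Thus $\partial F\subset I$, and $F$ is removable from $S$. In the adaptive case this contradicts the choice of $S$.

In the static case all vertices of $I$ have default states, so an active vertex has no parent in $B\cap I$. Then $F$ is closed under parents and children in the connected set $S$, so $F=S$. This makes $S$ removable from $B$, again a contradiction. ∎

**Proof of Theorem 6(ii) for a DAG.** Fix a wiring. The bits of all copies are uniform on the solution set of the equations (4) of the active copies, since each equation constrains the new bits of its own copy.

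Set $\beta=1$ and set all displayed bits to zero. If the resulting system were inconsistent, the equations of some set $\Gamma$ of active copies would add up to $0=1$. The cancellation of the hidden bits is exactly (5), and the right-hand side shows that $\Gamma$ contains a copy of $v_0$. Lemma 18 excludes this.

So the system for $\beta=1$ has a solution whose displayed bits all vanish. Adding it maps the solutions for $\beta=0$ bijectively onto those for $\beta=1$ and preserves the displays. Hence $A_0$ and $A_1$ have the same law of displays for every wiring under consideration.

All sinks of $D[B]$ lie in $Y$. Choose a continuous $h$ that equals the parity of the number of these sinks in the third cell, whenever each of them lies in the first or third cell. Lemma 17, applied to $A_0$ and $A_1$, gives two priors on $\mathcal R(D)$ for which (3) holds with $\Delta=\rho=2\delta$. Let $\delta\to0$. ∎

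**Proof of Theorem 6(ii) for an essential graph.** We use the following results of Hauser and Bühlmann (2012, Proposition 16, Theorem 18, Lemma 23 and Appendix A.2).

- $G$ is a chain graph without an induced subgraph $a\to b-c$. Hence all vertices of a chain component $T$ have the same parents in $G$.
- No target contains exactly one end of a line.
- For $D\in\mathbf D(G)$, the graph $D[T]$ has a unique source. Each vertex of $T$ is that source for some $D\in\mathbf D(G)$.

It suffices to find $D\in\mathbf D(G)$ for which the query is not peelable, or not directly peelable in the static case. Write $B_D\subset B_G$ for the sets $B$ of the two graphs.

Every chain component $T$ that meets $B_G$ also meets $B_D$. To see this, take a path from $T$ to $Y$ avoiding $J$, and let $v$ be its last vertex in $T$. Either $v\in Y$, or $v$ is a parent of every vertex of a later component meeting $B_G$. By backward induction that component meets $B_D$. In both cases $v\in B_D$.

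*Case 1: some component $T$ meets both $B_G$ and $J$.* Choose $D$ so that the source of $D[T]$ lies in $J$. Follow a directed path in $T$ from this source to $B_D$. Let $j$ be its last vertex in $J$, and let $v\in B_D$ be the next vertex. Since $j-v$ is a line of $G$, no target contains $j$ and omits $v$. So $v$ lies in no removable subset of $B_D$, and the query is neither peelable nor directly peelable for $D$.

*Case 2: there is no such component.* Then $B_G$ is a union of chain components. Fix any $D$. Each piece $T\cap B_D$ is closed under parents in $D[T]$, so it is connected through the unique source. For a union $F$ of pieces, let $\hat F$ be the union of the corresponding chain components.

Let $S$ be a union of pieces and let $F$ be removable from $S$ in $D$. For an arrow $u\to w$ within a piece, $u\in F$ implies $w\in F$. Also $w\in F$ implies $u\in F$, because no target separates the two. So $F$ is a union of pieces.

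The parents in $G$ of a component $T\subset B_G$ are parents of its piece, so they lie in $B_D\cup J$. It follows that $\partial\hat F$ in $G$ equals $\partial F$ in $D$. It also follows that an edge from $\hat F$ to $\hat S\setminus\hat F$ would give an arrow from $F$ to $S\setminus F$. Hence $\hat F$ is removable from $\hat S$ in $G$, and components of $D[B_D]$ correspond to components of $G[B_G]$. If the query were (directly) peelable for $D$, it would therefore be so for $G$. ∎

**Proof of Proposition 7.** Here $y$ is the only sink of $D[B]$. We claim that in $A_0$, for every wiring, the bit of each copy of $y$ is uniform.

Otherwise this bit vanishes on the solution space, so it is a sum of left-hand sides of (4). The corresponding set $\Gamma$ satisfies (5) and contains exactly one copy of $y$. Sum (5) over the copies of $u$. Every active copy of $w$ reads one copy of $u$, so the numbers of copies of $u$ and of $w$ in $\Gamma$ have equal parity. As $B$ is connected, $\Gamma$ contains a copy of $v_0$, contradicting Lemma 18.

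Given $M$, run $q$ independent versions of $A_0$ as hidden parts of the states of $M_K$. Let $y$ display the first cell whenever all its $q$ bits vanish. Until that happens, the displays are those of $M_K$ and the wiring does not depend on the bits. The new machine is therefore within $n2^{-q}$ of $M_K$ under every symbolic protocol. In a run that gives $J$ default states, however, $y$ always displays the first cell.

Let $L$ be the lower end of the interval. For $K$ large, Lemma 17 gives
$$P_M(L\le 1/K+\delta)\ge1-\alpha-3\delta-n2^{-q}.$$
Letting $\delta\to0$ and $K,q\to\infty$ yields $P_M(L\le0)\ge1-\alpha$. Using the last cell gives the same bound for the upper end. ∎

**Proof of Corollary 8.** (i) For the query $(\mathrm{pa}(v),\{v\})$ we have $B=\{v\}$, so the condition is necessary. It is sufficient because a sink of $D[S]$ is then removable from $S$ for every non-empty $S$.

Colour each vertex by a target that serves it. If $u\to v$, the target of $v$ contains $u$ and the target of $u$ does not, so the colouring is proper. Conversely, the complements of the classes of a proper colouring form a suitable family.

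(ii) For connected $F$, the query $(\partial F,F)$ has $B=F$. This gives necessity. Sufficiency follows from Definition 4 and Theorem 6. ∎

### B.2 Proofs for Section 4

**Proof of Lemma 9.** By symmetry let $i=1$. In the run for $v$, all parents of $v$ in $D_1$ are clamped. So $X_v$ is drawn from $f_v$ with the recorded values on $\mathrm{pa}_{H\cap D_1}(v)$ and with $0$ for the remaining parents.

The law of the record is the product of these kernels, and depends on $H$ only through $H\cap D_1$. For $H=D_1$ it is $P_M(\cdot\mid\mathrm{do}(x_J))$. For $H=D_2$ and $H=D_1\cap D_2$ the two laws coincide. ∎

**Proof of Theorem 10.** Put $\eta=\varepsilon/9$. Each mean below is estimated from $q=\lceil41\varepsilon^{-2}\log(8|\mathcal D|/\alpha)\rceil$ new records.

For every $D\in\mathcal D$, compute an estimate $t_D$ from $\mathrm{Sample}(D)$, using the targets of the pair $(D,D)$. While two remaining graphs satisfy $|t_{D_1}-t_{D_2}|>8\eta$, estimate the three terms on the right of (2) with the targets of that pair. Call their signed sum $t$, and discard each $D_i$ with $|t-t_{D_i}|>4\eta$. At least one graph is discarded. At the end, output $t_D$ for any remaining $D$, or $1/2$ if none remains.

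At most $4|\mathcal D|$ means are estimated, each from at most $pq$ runs. Given the past, Hoeffding's inequality bounds the probability that one of them errs by more than $\eta$ by $2e^{-2q\eta^2}\le\alpha/(4|\mathcal D|)$.

Suppose that none does, and let $M\in\mathcal C(D^*)$ with $D^*\in\mathcal D$. Then $|t_{D^*}-\theta|\le\eta$. By Lemma 9, $|t-\theta|\le3\eta$ in every comparison involving $D^*$, so $D^*$ is never discarded. The output is within $8\eta$ of $t_{D^*}$, and hence within $\varepsilon$ of $\theta$. ∎

**Proof of Corollary 11.** (i) Every model is a model on a complete DAG, so the $p$ targets suffice by Theorem 10. Corollary 8(i), applied to a complete DAG ending in $v$, shows that $V\setminus\{v\}$ is necessary.

For the static claim, take a proper subset $J$ and a complete DAG that begins with $J$. The set $F=V\setminus J$ is connected and $\partial F=J$, so Corollary 8(ii) forces $J\in\mathcal I$. If all proper subsets are available, each query can be run directly.

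(ii) Draw $k$ independent targets, each containing each vertex independently with probability $2d/(2d+1)$. A target omits a given $v$ and contains a given set of at most $2d$ other vertices with probability at least $1/(e(2d+1))$. There are at most $p^{2d+1}$ such requirements. For $k=\lceil e(2d+1)^2\log p\rceil$ the expected number of unmet requirements is below one. So some family satisfies (1) for all pairs, and Theorem 10 applies with $|\mathcal D|\le p^{dp}$.

By Corollary 8(i), any two vertices must be separated by some target. This requires at least $\log_2p$ targets.

For the static claim let $|J|\le p/2$. Arrange $V\setminus J$ in a directed path, and give the vertices of $J$ distinct children on it. This DAG has in-degree at most two, and Corollary 8(ii) forces $J\in\mathcal I$. There are at least $2^{p-1}$ such sets $J$. ∎

**Proof of Proposition 12.** Let $A_\emptyset$ be a machine whose generated states all display the first cell. For an ordering $\pi$ of $\{1,\dots,p-1\}$, define a machine $A_\pi$ on the DAG with arrows $\pi(i-1)\to\pi(i)$ and $\pi(i)\to p$.

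The state generated by $\pi(i)$ displays the first cell. It contains a uniform identifier from $\{1,\dots,R\}$ and, for $i\ge2$, the identifier of its parent, or $0$ if the parent has a default state. Vertex $p$ checks that none of its parents has a default state and that each $\pi(i)$, $i\ge2$, stores the identifier of $\pi(i-1)$. It displays the last cell if the check passes and the first cell otherwise. In an observational run the check always passes.

Each available run generates one vertex. Unless some vertex repeats an identifier, the check can pass only if the pointers for $\pi(1),\dots,\pi(p-1)$ refer to runs in increasing order.

Run a symbolic protocol on $A_\emptyset$. Each of its $n$ runs meets this condition for at most one $\pi$, and the process on $A_\pi$ is the same until the check first passes. For uniform $\pi$, the two output laws are thus within $n/(p-1)!+pn^2/R$.

Apply Lemma 17 and (3) with $\rho=1/K+2\delta$ and $\Delta=2\delta+n/(p-1)!+pn^2/R$. Let $\delta\to0$ and $K,R\to\infty$. ∎

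### B.3 Proofs for Section 5

**Proof of Proposition 13.** Fix targets $I_v$ with $\mathrm{pa}_D(v)\subset I_v\not\ni v$. Let $g_v(\cdot\mid x_{\mathrm{pa}_D(v)})$ be the law of $X_v$ under $M$ in a run with target $I_v$, these parent levels, and $0$ elsewhere. Then $N=(g_v)$ is a model on $D$. By assumption, $M$ and $N$ give different probabilities to some event under some $\mathrm{do}(x_I)$ with $I\in\mathcal I$.

Compare the frequency of this event in direct runs with its frequency in $\mathrm{Sample}(D)$ for the query $(I,V\setminus I)$. Under any model on $D$ the two probabilities agree. Under $M$ they are those of $M$ and of $N$. Hoeffding's inequality supplies the tests. ∎

**Proof of Theorem 15(i).** In all runs below, $a$ receives an independent uniform level if it is in the target, and all other unspecified levels are $0$.

- Experiment 1 runs $I_2$, and then runs $I_1$ with the observed values of $P_2$ as levels.
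- Experiment 2 runs $I_1$, and then runs $I_2$ with the observed values of $P_1$ as levels.

In each experiment, let $U_i$ be the value of $a$ in the run labelled $I_i$, and let $W$ be the value of $b$ in the second run.

Let $M\in\mathcal C(D)$. The ancestors of $P_1\cup\{a\}$ in $D^{(I_1)}$ avoid $C\cup P_2$, since the pair is swappable and $a$ is a source outside $C\cup\partial C$. So the law $\nu_1$ of $(X_a,X_{P_1})$ under $I_1$ does not depend on the levels of $P_2$. Define $\nu_2$ symmetrically.

In both experiments, $(U_1,X_{P_1})$ and $(U_2,X_{P_2})$ are therefore independent with laws $\nu_1$ and $\nu_2$. Given them, $X_C$ in the second run has law $\prod_{v\in C}f_v$, with inputs $X_{P_1}$, $X_{P_2}$, and $0$ on $\partial C\cap I_1\cap I_2$. Hence $(U_1,U_2,W)$ has the same law in both experiments.

Now let all variables other than $b$ be independent and uniform, and let $b$ have density $1+\frac12(2x_a-1)(2x_b-1)$. This model lies in $\mathcal R(D^+)$. The mean of $(U_1-U_2)W$ is $1/72$ in Experiment 1 and $-1/72$ in Experiment 2. Repetition and Hoeffding's inequality give the tests. If $I_1=I_2$, then $P_1=P_2=\emptyset$ and the protocol is static. ∎

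**Proof of Theorem 15(ii).** Let $M\in\mathcal R(D^+)$. We build a machine $A$ on $D$ that imitates $M_K$. A default state is just a cell. A generated state consists of a cell, a uniform identifier from $\{1,\dots,R\}$, and the complete states of the parents in $D$. The state sets are finite because $D$ is acyclic.

Call a sequence of runs **clean** if no vertex draws the same identifier twice. The cells in it may be arbitrary.

*Claim.* Suppose two clean sequences end with runs whose targets $I_1,I_2$ omit $b$, and the parents of $b$ in $D$ have the same states in these two final runs. Then $a$ has the same state in both.

A vertex of $C\setminus\{b\}$ is generated in both final runs, and its state lists those of its parents. By backward induction from $b$, every vertex of $(C\cup\partial C)\setminus\{b\}$ has the same state in both.

Suppose some $u\in C\cup P_2$ has a path to some $w\in P_1$ in $D^{(I_1)}$. Then $u\ne w$, and $u\ne b$ by acyclicity. In the first final run, the state of $w$ contains that of $u$. Both states are the same in the second final run. There $u\notin I_2$ has just drawn a new identifier, whereas $w\in I_2$ holds a default state or a state generated earlier. Such a state cannot contain the new state of $u$, a contradiction.

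Together with the symmetric argument, this shows that the pair is swappable. By hypothesis $a\in C\cup\partial C$, and the claim follows.

By the claim, there is a function of the states of $\mathrm{pa}_D(b)$ that returns the current cell of $a$ in every clean sequence.

In the static case such a function exists for a simpler reason. The hypothesis says that $a$ is an ancestor of $b$ in $D^{(I)}$ for every target $I$ omitting $b$. So the parents' states contain a state of $a$, and without pointers it is the current one.

Let every vertex of $A$ draw its cell as in $M_K$, with $b$ using this function in place of the cell of $a$. Under any symbolic protocol, without pointers in the static case, $A$ and $M_K$ can be coupled to have equal displays as long as the sequence is clean. Cleanness fails with probability at most $pn^2/R$.

By Lemma 17(i) and (iii), a test of level $\alpha$ on $\mathcal R(D)$ has power at most $\alpha+2\delta+pn^2/R$ at $M$. Let $\delta\to0$ and $R\to\infty$. ∎

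## References

J. Acharya, A. Bhattacharyya, C. Daskalakis and S. Kandasamy. Learning and testing causal models with interventions. *NeurIPS*, 2018.

P. M. Aronow, J. M. Robins, T. Saarinen, F. Sävje and J. Sekhon. Nonparametric identification is not enough, but randomized controlled trials are. arXiv:2108.11342, 2021.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 65, 1983.

P. Boeken, E. Skapinakis, K. Genin and J. M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.

J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

D. Dolev. The Byzantine generals strike again. *Journal of Algorithms*, 3, 1982.

A. Geiger, H. Lu, T. Icard and C. Potts. Causal abstractions of neural networks. *NeurIPS*, 2021.

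A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *Journal of Machine Learning Research*, 13:2409–2464, 2012.

K. Imai, D. Tingley and T. Yamamoto. Experimental designs for identifying causal mechanisms. *Journal of the Royal Statistical Society A*, 176, 2013.

W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10, 1964.

Y. Kivva, E. Mokhtarian, J. Etesami and N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022.

S. Lee, J. D. Correa and E. Bareinboim. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.

B. Mazaheri, J. Zhang and C. Uhler. Relaxing faithfulness with intervention-only causal discovery. *UAI*, 2026. arXiv:2607.11816.

A. Raghavan and E. Bareinboim. Counterfactual realizability. *ICLR*, 2025.

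D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.

J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

J. M. Robins, R. Scheines, P. Spirtes and L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 90, 2003.

R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 2020.

E. Wolfe, R. W. Spekkens and T. Fritz. The inflation technique for causal inference with latent variables. *Journal of Causal Inference*, 7, 2019.
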